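\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\T{{\mathsf T}}
\def\Id{{\bf 1}}
\def\eps{\varepsilon}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}

\title{Sharp bounds on the failure probability of\\
out-of-core principal component analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized algorithms for principal component analysis are accurate and need
little memory, but they fail with some probability. We determine how small that
probability can be for an algorithm making $p$ passes over the columns of an
$m \times m$ matrix with $S \ge m$ bits of memory. To come within a factor
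$\alpha$ of the best rank-$k$ approximation in the spectral norm with
probability $1-\delta$, the product $pS$ must be at least of order
$m + m \ln(1/\delta)/\alpha^4$. A tournament among compressed power iterations
attains this bound. These statements hold up to powers of $\log m$, for fixed
$k$, for matrices of rank greater than $k$ with polynomially bounded integer
entries, for $6 \le \alpha \le m^{1/4}$, and for
$e^{-m} \le \delta \le 10^{-3}$; arithmetic operations are not counted.
For algorithms that also report a bound on their own error, we treat all
$\delta \le 10^{-3}$, and prove a lower bound for every fixed order of storing
the entries. In particular, when $pS$ is nearly linear in $m$, the best factor
that such an algorithm can achieve deterministically is $m^{1/2+o(1)}$ for
storage by columns, and $m^{1/4+o(1)}$ for the most favorable order.
\end{abstract}

\noindent{\bf Key words.} PCA, low rank, power method, out-of-core, failure
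probability, lower bound

\smallskip
\noindent{\bf AMS subject classifications.} 65F15, 68W20, 68Q17

\section{Introduction}

The main computation in principal component analysis (PCA) is to find a
subspace of small dimension $k$ which nearly contains the columns of a data
matrix $A$. We take $A$ to be $m \times m$, with singular values
$\sigma_1 \ge \sigma_2 \ge \dots \ge \sigma_m$. If $P$ is the orthogonal
projector onto the subspace, then the spectral norm $\|A - PA\|$ is at least
$\sigma_{k+1}$, and so accuracy is measured by the factor $\alpha$ in
\begin{equation}
\label{accurate}
\| A - PA \| \le \alpha \, \sigma_{k+1}.
\end{equation}

Deterministic methods of the pivoted $QR$ type~\cite{gu-eisenstat} come with
factors $\alpha$ of order $\sqrt m$ or more. Rokhlin, Szlam, and
Tygert~\cite{rst} showed that $i$ steps of the power method, applied to $l$
random vectors, achieve
\begin{equation}
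\label{rst_factor}
\alpha = O\bigl(m^{1/(4i+2)}\bigr)
\end{equation}
for fixed $k$ and $l$. Their algorithm reads $A$ only $2i+2$ times and keeps
only $O(l)$ vectors in memory, so that $A$ may reside on disk~\cite{hmst}.
In exchange, it fails with some probability $\delta$, which is below $10^{-15}$
when $l = k+12$. In the analyses of~\cite{rst}, \cite{hmt}, and~\cite{gu},
\begin{equation}
L = \ln(1/\delta)
\end{equation}
is at most of order $(i+1)\,l \log m$. Thus, every few additional digits of
reliability cost another vector of length $m$, or another pass.

We ask whether this cost is necessary, and whether $\delta$ could even be zero.
We allow any algorithm that makes $p$ passes over the entries of $A$ and has
$S \ge m$ bits of memory; it may compute whatever it likes with those bits.
In the following summary, $k$ is fixed, $A$ has rank greater than $k$ and integer
entries of size at most $m^2$, $6 \le \alpha \le m^{1/4}$, $\delta \le 10^{-3}$,
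and powers of $\log m$ are ignored.

Suppose that $A$ is stored by columns and that $L \le m$. We prove that the least
value of $pS$ with which~(\ref{accurate}) can be guaranteed with probability
$1-\delta$ is
\begin{equation}
\label{law}
m + \frac{m \, L}{\alpha^4}.
\end{equation}
Hence, when $\alpha$ is constant, the cost of reliability in the power method is
unavoidable. When $\alpha$ is large, the cost can be divided by $\alpha^4$, and
by no more. For example, with the accuracy~(\ref{rst_factor}), $i \ge 1$, and
$pS = m^{1+o(1)}$, the least possible failure probability is
\begin{equation}
\label{best_delta}
\delta = \exp\bigl( -m^{2/(2i+1) + o(1)} \bigr),
\end{equation}
whereas the analyses cited above give only $\exp(-m^{o(1)})$.

The authors of~\cite{rst} also estimate the error of each approximation that they
compute. Accordingly, we consider the stronger task of producing $P$ together
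with a number $\eta$ such that
\begin{equation}
\label{certified}
\| A - PA \| \le \eta \le \alpha \, \sigma_{k+1}.
\end{equation}
For this task we can treat arbitrarily small $\delta$, including $\delta = 0$
(that is, $L = \infty$). We can also let the designer of the algorithm choose the
order in which the entries are stored. The results are as follows.
\begin{center}
\begin{tabular}{l|c|c|l}
order of storage & guarantee & range of $L$ & least value of $pS$ \\ \hline\hline
by columns & (\ref{accurate}) & $L \le m$ & $m + m L/\alpha^4$ \\ \hline
by columns & (\ref{certified}) & $L \le \infty$
  & $m + m \min(L,\, m\alpha^2)/\alpha^4$ \\ \hline
most favorable & (\ref{certified}) & $L \le \infty$
  & $m + m \min(L,\, m)/\alpha^4$ \\ \hline
\end{tabular}
\\[1ex] Table 1: The cost of accuracy $\alpha$ with failure probability $e^{-L}$
\end{center}
Among deterministic algorithms for~(\ref{certified}) with $pS = m^{1+o(1)}$, the
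classical exponent $1/2$ turns out to be optimal for storage by columns. Another
order lowers the exponent to $1/4$, and no order lowers it further. The exponent
$1/6$, which a single randomized power step provides, is therefore out of reach
of all these deterministic algorithms.

Three limitations deserve mention. First, for~(\ref{accurate}) alone our lower
bound concerns storage by columns, and we show it to be sharp only for $L \le m$.
For $\delta = 0$ and $pS = m^{1+o(1)}$ it gives $\alpha \ge m^{1/4-o(1)}$, and we
do not determine the optimal exponent. Second, the order of the entries must be
the same in every pass. Third, our randomized algorithm serves to show that the
lower bounds are sharp; it saves memory and passes, but not arithmetic.

The closest earlier work known to us is that of Kamath, Price, and
Woodruff~\cite{kpw}. They found the dependence on $\delta$, down to $\delta = 0$,
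of the memory needed to find the large entries of a vector in a stream. They
deduced that deterministic one-pass approximation of sparse matrices in the
Frobenius norm needs $\Omega(\sqrt m)$ bits. Their matrices have diagonal Gram
matrices, and so cannot yield bounds much larger than $m$. Deterministic lower
bounds for approximating all of $AA^\T$ in a distributed setting appear
in~\cite{huang}. One-pass lower bounds for constant $\delta$ appear
in~\cite{woodruff} and~\cite{price-xun}. Li and Woodruff~\cite{li-woodruff}
proved that a nonadaptive linear sketch estimating $\|A\|$ to within a factor
$\alpha$ needs $\Omega(m^2/\alpha^4)$ measurements, matching~\cite{andoni-nguyen};
the power method avoids that bound by making several passes. Finally,
\cite{simchowitz}, \cite{bakshi-narayanan}, \cite{kacham-woodruff}, \cite{zhang},
and~\cite{liu-qu} bound the number of matrix--vector products or rounds of linear
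measurements needed to compute or check an approximation. These last bounds
restrict how $A$ is accessed rather than how much is remembered.

Our lower bounds start from the division of a stream among many
parties~\cite{ams} and from a direct-sum argument in the manner of~\cite{bjks}.
Our randomized algorithm uses the two-sided compression of Andoni and
Nguyen~\cite{andoni-nguyen}. The idea of applying a compressed matrix to short
vectors over several passes, without storing it, is from~\cite{braverman}.

We write $\Id$ for the identity, $\|\cdot\|_F$ for the Frobenius norm, $|\cdot|$
for the Euclidean norm, and $\circ$ for the entrywise product. The Rayleigh
quotient is $\rho_K(y) = y^\T K y/|y|^2$, with $\rho_K(0) = 0$. A random sign is
uniform on $\{-1,1\}$. The letters $c$ and $C$ denote positive absolute
constants; those without subscripts may change from line to line. We always
assume that $m \ge C$ and $1 \le k \le cm$.

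Section~\ref{prelims} defines the model and recalls known results.
Section~\ref{apparatus} contains the principal lemmas.
Section~\ref{lower} proves the lower bounds, and Section~\ref{algorithms}
describes the algorithms that attain them.
Two proofs are deferred to the appendix, Section~\ref{appendix}.

\section{Preliminaries}
\label{prelims}

This section fixes the model of computation (Subsection~\ref{model}) and lists
the facts that we need about entropy (Subsection~\ref{entropy}), random matrices
(Subsection~\ref{random}), and deterministic sketching (Subsection~\ref{fd}).

\subsection{Out-of-core algorithms}
\label{model}

We call an $m \times m$ matrix $A$ \emph{admissible} if its rank exceeds $k$ and
its entries are integers of absolute value at most $m^2$. Such a matrix has a
nonzero integer minor of order $k+1$, so that
$\sigma_1 \cdots \sigma_{k+1} \ge 1$. Therefore,
\begin{equation}
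\label{range}
\sigma_1 \le \|A\|_F \le m^3, \qquad \sigma_{k+1} \ge m^{-3k}.
\end{equation}

An \emph{order} is an enumeration of the $m^2$ positions of the matrix. The
\emph{column order} lists the first column, then the second, and so on.
A deterministic \emph{$(p,S)$-algorithm} reads the entries $p$ times in a given
order. Its state is a string of $S$ bits, where $S \ge m$. After each entry, the
new state is an arbitrary function of the old state, the entry, and the time.
The output is an arbitrary function of the final state. It consists of an
orthogonal projector $P$ of rank at most $k$, and possibly a number $\eta$.

A randomized $(p,S)$-algorithm is a probability distribution over deterministic
ones with a common order. It \emph{achieves} (\ref{accurate})
or~(\ref{certified}) \emph{with failure probability $\delta$} if, for each
admissible $A$, that formula holds with probability at least $1-\delta$.

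\subsection{Relative entropy}
\label{entropy}

For distributions on a finite set, $D(\nu \| \mu) = \sum_z \nu(z)
\ln(\nu(z)/\mu(z))$. We use the chain rule, the data-processing inequality, and
the subadditivity of entropy~\cite{cover-thomas}. If $\nu$ and $\mu$ are
distributions on $\{-1,1\}$ with means $a$ and $b$, then Pinsker's inequality and
the bound by the $\chi^2$ divergence read
\begin{equation}
\label{two_point}
\frac{(a-b)^2}{2} \le D(\nu \| \mu) \le \frac{(a-b)^2}{1-b^2}.
\end{equation}
Data processing, applied to the indicator of an event $E$, gives in general
\begin{equation}
\label{event}
D(\nu \| \mu) \ge \nu(E) \ln \frac{1}{\mu(E)} - \ln 2.
\end{equation}

\subsection{Random matrices}
\label{random}

We use three standard tail bounds. Suppose that $f$ is a function of independent
variables, and that changing the $j$th variable changes $f$ by at most $a_j$.
The bounded differences inequality (Theorem~6.2 in~\cite{blm}) states that
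\begin{equation}
\label{mcdiarmid}
\PP(f < \E f - s) \le \exp\Bigl( -2 s^2 \big/ \sum\nolimits_j a_j^2 \Bigr).
\end{equation}
For a vector $\xi$ of independent random signs and a square matrix $B$, the
Hanson--Wright inequality~\cite{rudelson-vershynin} states that
\begin{equation}
\label{hw}
\PP\bigl( |\xi^\T B \xi - \tr B| > s \bigr)
\le 2 \exp\bigl( -c \min( s^2/\|B\|_F^2, \; s/\|B\| ) \bigr).
\end{equation}
Suppose that $X_j$ are independent centered $m \times m$ matrices with
$\|X_j\| \le b$, and that $\sum_j \E X_j X_j^\T$ and $\sum_j \E X_j^\T X_j$ have
norms at most $V$. The matrix Bernstein inequality (Theorem~1.6 in~\cite{tropp})
states that
\begin{equation}
\label{bernstein}
\PP\Bigl( \bigl\| \sum\nolimits_j X_j \bigr\| \ge s \Bigr)
\le 2m \exp\Bigl( -\frac{s^2/2}{V + bs/3} \Bigr).
\end{equation}

The next lemma says that a random matrix is very unlikely to have $k$ large
singular values.

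\begin{lemma}
\label{noise}
Suppose that $W$ is an $m \times m$ matrix of independent centered entries bounded
by $2$ in absolute value.

Then, $\sigma_k(W) \le C \sqrt m$ with probability at least $1 - e^{-mk}$.
\end{lemma}

\begin{proof}
The function $f(W) = (\sum_{j \le k} \sigma_j(W)^2)^{1/2}$ is a norm bounded by
$\|W\|_F$, and so is convex and 1-Lipschitz. Moreover,
$\E f \le \sqrt k \, \E\|W\| \le C\sqrt{km}$ (Section~4.4 in~\cite{vershynin}).
Concentration for convex Lipschitz functions of bounded variables
(Theorem~6.10 in~\cite{blm}) gives $\PP(f > \E f + s) \le e^{-s^2/32}$.
Take $s = \sqrt{32km}$, and note that $\sigma_k(W) \le f(W)/\sqrt k$.
\end{proof}

The next lemma concerns random compression. Its first assertion is the theorem on
approximate matrix products of~\cite{cnw}, for matrices of signs. Its second
assertion follows from~(\ref{hw}), which bounds the probability of an exception by
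$2e^{-cd}$.

\begin{lemma}
\label{compression}
There is a constant $C_0$ with the following property.
Suppose that $r, t \ge 1$, $0 < \eps < 1/2$, and $d \ge C_0 (r+t)/\eps^2$.
Suppose further that $B$ has $m$ columns, $\|B\| \le 2$, $\|B\|_F^2 \le 2r$, and
$G$ is an $m \times d$ matrix of independent random signs.

Then, with probability at least $1 - e^{-t}$,
\begin{equation}
\| B G G^\T B^\T/d - B B^\T \| \le \eps
\qquad\text{and}\qquad
\| BG \|_F^2/d \le 2 \|B\|_F^2 .
\end{equation}
\end{lemma}

\subsection{A deterministic sketch}
\label{fd}

Suppose that $l > k$. The Frequent Directions algorithm~\cite{glpw} makes one pass
over the columns of a matrix $Y$, storing $O(l)$ vectors. It returns a matrix $B$
with $l$ columns and a number $\Delta$ such that
\begin{equation}
\label{fd_bound}
0 \preceq Y Y^\T - B B^\T \preceq \Delta \, \Id,
\qquad
\Delta \le \frac{1}{l-k} \sum_{j > k} \sigma_j(Y)^2 .
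\end{equation}
Let $P$ project onto $k$ leading left singular vectors of $B$, and let
$\eta^2 = \sigma_{k+1}(B)^2 + \Delta$. It follows from~(\ref{fd_bound}) that
\begin{equation}
\label{fd_certificate}
\| Y - PY \|^2 \le \eta^2
\le \Bigl( 1 + \frac{\operatorname{rank} Y}{l-k} \Bigr) \, \sigma_{k+1}(Y)^2 .
\end{equation}

\section{Mathematical apparatus}
\label{apparatus}

Subsection~\ref{hiding} supplies the tool for the lower bounds, and
Subsection~\ref{lifting} supplies the tool for the randomized algorithm.

\subsection{Hiding a common vector}
\label{hiding}

Let $\gamma$ be the uniform distribution on $\{-1,1\}^N$. A \emph{noisy copy} of
$z \in \{-1,1\}^N$ is obtained by negating each entry independently with
probability $1/4$. If $z$ has distribution $\nu$, we denote the distribution of
its noisy copy by $\tilde\nu$. Thus,
\begin{equation}
\tilde\nu(w) = \sum_z \nu(z) \, \kappa(z,w), \qquad
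\kappa(z,w) = \prod_{a=1}^N \frac{1 + z_a w_a/2}{2}.
\end{equation}

The following lemma says that noise allows us to reverse the arguments of the
relative entropy. It is an entropic relative of Borell's reverse
hypercontractivity~\cite{borell}. The appendix proves it by a coupling of the kind
introduced by Marton~\cite{marton}.

\begin{lemma}
\label{reversal}
Suppose that $\nu$ is a distribution on $\{-1,1\}^N$.

Then, $D(\gamma \| \tilde\nu) \le D(\nu \| \gamma)$.
\end{lemma}

A \emph{block} is a list of $R$ vectors from $\{-1,1\}^N$. Let $\mu$ be the uniform
distribution on blocks. For $w \in \{-1,1\}^N$, let $\mu_w$ be the distribution
obtained by drawing a uniform block and replacing one of its vectors, chosen
uniformly, with a noisy copy of $w$. We call that vector \emph{planted}.

We compare two distributions of a vector $w$ and $T$ blocks $Z_1, \dots, Z_T$.
In both, $w$ is uniform and the blocks are independent given $w$. Under $\PP_0$
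each block has distribution $\mu$, and under $\PP_1$ each has distribution
$\mu_w$. The next lemma bounds from below the probability that an algorithm
behaves under $\PP_1$ as though nothing had been planted.

\begin{lemma}
\label{overlook}
Suppose that an order is cut into $T$ consecutive stretches, and that the entries
of $A$ in the $t$th stretch are determined by $Z_t$, for each $t$. Suppose further
that $E$ is an event determined by $w$ and by the output on $A$ of a deterministic
$(p,S)$-algorithm, and that $\PP_0(E) \ge 1/2$.

Then,
\begin{equation}
\label{overlook_bound}
\PP_1(E) \ge \frac14 \exp\Bigl( -\frac{2\,p\,S\,T}{R} \Bigr).
\end{equation}
\end{lemma}

\begin{proof}
We first consider one nonempty set $F$ of blocks. Let $\nu_j$ be the distribution
of the $j$th vector of a uniform element of $F$. Since $\kappa$ is symmetric,
\[
\frac{\mu_w(F)}{\mu(F)} = \frac1R \sum_{j=1}^R \frac{\tilde\nu_j(w)}{\gamma(w)} .
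\]
The concavity of the logarithm, Lemma~\ref{reversal}, and the subadditivity of
entropy give, in turn,
\begin{equation}
\label{one_block}
\E_{w} \ln \frac{\mu(F)}{\mu_w(F)}
\le \frac1R \sum_{j} D(\gamma \| \tilde\nu_j)
\le \frac1R \sum_{j} D(\nu_j \| \gamma)
\le \frac1R \ln \frac{1}{\mu(F)} .
\end{equation}

Define the \emph{transcript} to be the list of the states of the algorithm at the
ends of all $T$ stretches in all $p$ passes. It has at most $2^{pST}$ values, and
it determines the output. A given transcript $\tau$ occurs exactly when, for each
$t$, the $t$th stretch takes the prescribed incoming state to the prescribed
outgoing state in every pass. Hence, the inputs with transcript $\tau$ form a
product $F_{\tau,1} \times \dots \times F_{\tau,T}$ of sets of blocks.

By~(\ref{one_block}), the relative entropy of the distribution of $(w,\tau)$
under $\PP_0$ with respect to its distribution under $\PP_1$ is
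\[
\sum_\tau \PP_0(\tau) \sum_{t=1}^T
\E_w \ln \frac{\mu(F_{\tau,t})}{\mu_w(F_{\tau,t})}
\le \frac1R \sum_\tau \PP_0(\tau) \ln \frac{1}{\PP_0(\tau)}
\le \frac{pST}{R}.
\]
Together with~(\ref{event}), this gives~(\ref{overlook_bound}).
\end{proof}

\subsection{Passing from one compression to a larger one}
\label{lifting}

Fix a positive semidefinite $m \times m$ matrix $M$ with $\|M\| = 1$, and a number
$\eps$ with $0 < \eps \le 1/60$. We call a pair of matrices $(B,K)$
\emph{faithful} if $K$ is positive semidefinite,
\begin{equation}
\label{faithful}
\| B B^\T - M^2 \| \le \eps, \qquad\text{and}\qquad \| K - B^\T B \| \le \eps .
\end{equation}
The following lemma shows that a good vector for $K$ yields a good vector for $M$.
It also shows that a single power step turns that vector into a good one for a
faithful pair of twice the size. The proof is in the appendix.

\begin{lemma}
\label{lift}
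Suppose that $(B,K)$ is faithful, $3/4 \le \theta \le 1$, and
$\rho_K(y) \ge \theta$.

Then, $\rho_M(By) \ge 1/2$. Moreover, if $(B',K')$ is faithful and $\bar y$ is a
vector with $|\bar y| = |y|$ and $B' \bar y = By/\sqrt2$, then
\begin{equation}
\rho_{K'}(K' \bar y) \ge \theta - 15 \eps .
\end{equation}
\end{lemma}

\section{The lower bounds}
\label{lower}

In this section, we build matrices from blocks in such a way that the planted
vectors add up to one large singular value. Subsection~\ref{columns} treats the
column order, and Subsection~\ref{any_order} treats arbitrary orders.

In both cases we define an integer matrix $X$ with entries of size at most $m$,
and present the algorithm with
\begin{equation}
\label{odd}
A = 2X + \Id .
\end{equation}
The determinant of $A$ is odd, so that $A$ is admissible. By averaging, a
randomized algorithm with failure probability $\delta$ yields a deterministic one
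with
\begin{equation}
\label{averaging}
\PP_0(\text{failure}) + \PP_1(\text{failure}) \le 2\delta ,
\end{equation}
and we work with the latter. Under $\PP_0$, the projector $P$ is independent of
$w$. If $u$ consists of $m$ specified entries of $w$, then Markov's inequality
gives
\begin{equation}
\label{miss}
\PP_0\bigl( |Pu| > a \sqrt m \bigr) \le \frac{k}{a^2 m}
\end{equation}
for every $a > 0$.

\subsection{Storage by columns}
\label{columns}

The following theorem provides the lower bounds in the first two rows of Table~1.

\begin{theorem}
\label{column_theorem}
Suppose that $\alpha \ge 1$, $0 \le \delta \le 10^{-3}$, and $L = \ln(1/\delta)$.
Suppose further that a randomized $(p,S)$-algorithm for the column order
achieves~(\ref{accurate}) with failure probability $\delta$.

Then,
\begin{equation}
\label{column_plain}
pS \ge \frac{c \, m \, \min(L, \; m\alpha^2, \; mk)}{\alpha^4}.
\end{equation}
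If the algorithm achieves~(\ref{certified}) with failure probability $\delta$, then
\begin{equation}
\label{column_certified}
pS \ge \frac{c \, m \, \min(L, \; m\alpha^2)}{\alpha^4}.
\end{equation}
\end{theorem}

\begin{proof}
Let $T = \lceil C_1 \alpha^2 \rceil$, with $C_1$ to be chosen below. If $T > m$,
then both bounds follow from $S \ge m$. Otherwise, let $N = m$ and
$R = \lfloor m/T \rfloor \ge m/(2T)$. The columns of $X$ are the vectors of $Z_1$,
then those of $Z_2$, and so on, followed by $m - RT$ zero columns.
Lemma~\ref{overlook} applies to the matrix~(\ref{odd}).

\emph{The best possible error is small.}
Under $\PP_1$, let $\chi \in \{0,1\}^m$ indicate the $T$ planted columns. Then
$X = w\chi^\T/2 + W$, where, given $w$ and $\chi$, the entries of $W$ are
independent, centered, and bounded by $2$. Since $w\chi^\T$ has rank one,
$\sigma_{k+1}(X) \le \sigma_k(W)$. Under $\PP_0$, Lemma~\ref{noise} applies to $X$
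itself. Hence there is a constant $C_2$ such that, under either distribution,
\begin{equation}
\label{small_tail}
\sigma_{k+1}(A) \le C_2 \sqrt m
\end{equation}
with probability at least $1 - e^{-mk}$.

\emph{A projector that misses $w$ has a large error.}
Under $\PP_1$, the number $w^\T X \chi$ is a sum of $mT$ independent variables with
values $\pm1$ and mean $1/2$. By~(\ref{mcdiarmid}),
\begin{equation}
\label{spike}
w^\T X \chi \ge mT/4
\end{equation}
with probability at least $1 - e^{-mT/32}$. We always have
$|X\chi| \le T \sqrt m$. Therefore, if~(\ref{spike}) holds and
$|Pw| \le \sqrt m/8$, then $w^\T (\Id - P) X \chi \ge mT/8$. Since
$|w| \, |\chi| = \sqrt{mT}$, it follows that
\begin{equation}
\label{large_error}
\| A - PA \| \ge \frac{\sqrt{mT}}{4} - 1 > \alpha \, C_2 \sqrt m ,
\end{equation}
provided that we choose $C_1 = 16 (C_2+2)^2$.

\emph{The algorithm misses $w$ often enough.}
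To prove~(\ref{column_plain}), let $E$ be the event $|Pw| \le \sqrt m/8$.
By~(\ref{miss}) and the assumption $k \le cm$, we have $\PP_0(E) \ge 9/10$.
When $E$, (\ref{small_tail}), and~(\ref{spike}) all hold, (\ref{accurate}) is
false. Combining~(\ref{averaging}) and Lemma~\ref{overlook} yields
\begin{equation}
\label{master}
2 e^{-L} + e^{-mT/32} + e^{-mk} \ge \PP_1(E)
\ge \frac14 \exp\Bigl( -\frac{4\,p\,S\,T^2}{m} \Bigr).
\end{equation}
Let $\Lambda = \min(L, \, mT/32, \, mk)$, and note that $\Lambda \ge \ln 1000$.
The left-hand side of~(\ref{master}) is at most $4e^{-\Lambda}$, so that
$4pST^2/m \ge \Lambda - \ln 16 \ge \Lambda/2$. This proves~(\ref{column_plain}).

To prove~(\ref{column_certified}), let $E$ be the event that $|Pw| \le \sqrt m/8$
and $\eta \le \alpha C_2 \sqrt m$. By~(\ref{averaging}), (\ref{miss}),
and~(\ref{small_tail}), $\PP_0(E) \ge 1/2$. When $E$ and~(\ref{spike}) hold,
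(\ref{large_error}) shows that $\|A - PA\| > \eta$, whatever the value of
$\sigma_{k+1}(A)$. Thus~(\ref{master}) holds without the term $e^{-mk}$, and we
conclude as before.
\end{proof}

\subsection{Storage in an arbitrary order}
\label{any_order}

A stretch of a general order need not contain any complete row or column. We
therefore fill each stretch with the corresponding entries of its own random matrix
of rank at most $R$.

\begin{theorem}
\label{order_theorem}
Suppose that $\alpha \ge 1$, $0 \le \delta \le 10^{-3}$, and $L = \ln(1/\delta)$.
Suppose further that a randomized $(p,S)$-algorithm, for any order whatsoever,
achieves~(\ref{certified}) with failure probability $\delta$.

Then,
\begin{equation}
\label{order_bound}
pS \ge \frac{c \, m \, \min(L, \; m)}{(\alpha \ln m)^4}.
\end{equation}
\end{theorem}

\begin{proof}
Let $T = \lceil C_3 \alpha^2 \ln^2 m \rceil$, with $C_3 \ge 1$ to be chosen below.
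If $T > m$, then~(\ref{order_bound}) is trivial. Otherwise, let $N = 2m$ and
$R = \lfloor m/T \rfloor$. Cut the order into $T$ stretches of at most $2m^2/T$
positions each, and let $\Omega_t$ be the matrix of zeros and ones that indicates
the $t$th stretch. Split $w$ into halves $(u,v)$, and split the $j$th vector of
$Z_t$ into halves $(u_{tj}, v_{tj})$. Define
\begin{equation}
X = \sum_{t=1}^T \sum_{j=1}^R X_{tj}, \qquad
X_{tj} = \Omega_t \circ (u_{tj} \, v_{tj}^\T).
\end{equation}

\emph{The matrix under $\PP_0$.}
The $X_{tj}$ are independent and centered, with
$\|X_{tj}\| \le \|X_{tj}\|_F \le m\sqrt{2/T}$. The matrix $\E X_{tj} X_{tj}^\T$ is
diagonal, and its diagonal lists the row sums of $\Omega_t$. Hence
$\sum_{t,j} \E X_{tj} X_{tj}^\T = Rm \, \Id$, and likewise for the transposes. Since
$Rm \le m^2/T$, (\ref{bernstein}) gives $\|X\| \le C m \ln(m)/\sqrt T$ with
probability at least $9/10$. Also, $\alpha \le \sqrt T \le \sqrt m$. For $C_3$ large
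enough, therefore,
\begin{equation}
\label{null_small}
\PP_0\bigl( \alpha \|A\| \le m/10 \bigr) \ge 9/10 .
\end{equation}

\emph{The matrix under $\PP_1$.}
We condition on $w$ and on the positions of the planted vectors. Write
$X = X' + X''$, where $X'$ is the sum of the $T$ planted terms. The entries of $X'$
are $\pm1$, so that $\|X'\| \le m$.

The number $u^\T X' v$ has mean $m^2/4$ and is a function of the $2mT$ independent
entries of the planted vectors. Changing one of these entries changes it by at most
twice a row sum or column sum of some $\Omega_t$. These sums are at most $m$ each
and total $2m^2$. Thus $\sum_j a_j^2 \le 8m^3$ in~(\ref{mcdiarmid}), and
$u^\T X' v \ge 3m^2/16$ with probability at least $1 - e^{-m/1024}$.

For fixed unit vectors $x$ and $y$, the number $x^\T X'' y$ is the sum of
$u_{tj}^\T (\Omega_t \circ xy^\T) v_{tj}$ over the terms that are not planted.
Since $\sum_t \|\Omega_t \circ xy^\T\|_F^2 = 1$, this is a quadratic form in
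independent random signs whose matrix has trace zero, norm at most $1$, and squared
Frobenius norm at most $R \le m$. By~(\ref{hw}),
\begin{equation}
\label{chaos}
\PP_1\bigl( |x^\T X'' y| > s \bigr) \le 2 \exp\bigl( -c \min(s^2/m, \, s) \bigr).
\end{equation}
We apply~(\ref{chaos}) first with $x = u/\sqrt m$, $y = v/\sqrt m$, and $s = m/16$.
We then apply it with $s = Cm$ to all pairs from a $1/4$-net of the unit sphere with
at most $9^m$ points; $\|X''\|$ is at most twice the maximum over these pairs.
Altogether, there are constants $C_4$ and $c_1$ such that
\begin{equation}
\label{spike2}
u^\T X v \ge m^2/8 \qquad\text{and}\qquad \|X\| \le C_4 \, m
\end{equation}
with probability at least $1 - 4e^{-c_1 m}$.

\emph{Conclusion.}
Let $E$ be the event that $|Pu| \le \sqrt m/(16 C_4)$ and $\eta \le m/10$.
By~(\ref{averaging}), (\ref{miss}), and~(\ref{null_small}), $\PP_0(E) \ge 1/2$.
When $E$ and~(\ref{spike2}) hold, $u^\T (\Id - P) X v \ge m^2/16$, so that
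$\|A - PA\| \ge m/8 - 1 > \eta$, and the algorithm fails.
Combining~(\ref{averaging}) and Lemma~\ref{overlook} yields
\[
2e^{-L} + 4e^{-c_1 m} \ge \frac14 \exp\Bigl( -\frac{4\,p\,S\,T^2}{m} \Bigr).
\]
With $\Lambda = \min(L, \, c_1 m) \ge \ln 1000$, we obtain
$4pST^2/m \ge \Lambda - \ln 24 \ge \Lambda/2$, which proves~(\ref{order_bound}).
\end{proof}

\begin{remark}
With $P = 0$, the same proofs give~(\ref{column_certified})
and~(\ref{order_bound}) for algorithms that merely report a number between $\|A\|$
and $\alpha\|A\|$. Appending zero columns extends both theorems to $m \times n$
matrices with $n \ge m$.
\end{remark}

\section{Description of the algorithms}
\label{algorithms}

In this section, we show that the preceding bounds are attained.
Subsection~\ref{tournament} describes a highly reliable power method, and
Subsection~\ref{rank_k} turns it into an algorithm for~(\ref{certified}).
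Subsection~\ref{deterministic} gives two deterministic algorithms.
Subsection~\ref{summary} compares the upper and lower bounds.

\subsection{A tournament of power iterations}
\label{tournament}

Suppose that $r, L \ge 1$ and that $M$ is a nonzero positive semidefinite
$m \times m$ matrix with
\begin{equation}
\label{stable_rank}
\|M\|_F^2 \le r \, \|M\|^2 .
\end{equation}
We seek a vector $x$ with $\rho_M(x) \ge \|M\|/2$, with failure probability $e^{-L}$.
Running $L$ independent power iterations would require storing $mL$ numbers.
Instead, we run each of them on its own compression of $M$, of dimension about $r$.
We cannot afford to test all the resulting candidates against $M$. We therefore
compare them in pairs, halving the number of candidates and doubling the dimension
in each round.

Define
\begin{equation}
h = \lceil \log_2 L \rceil, \quad
\eps = \frac{1}{60(h+1)}, \quad
d = \Bigl\lceil \frac{C_0 (r+5)}{\eps^2} \Bigr\rceil, \quad
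q = \Bigl\lceil \frac1\eps \ln \frac{80d}{\eps} \Bigr\rceil .
\end{equation}
Take a complete binary tree with $2^h$ leaves, and give each leaf $I$ two
$m \times d$ matrices $G_I$ and $H_I$ of independent random signs. For a node $I$ at
height $g$, let $d_I = 2^g d$, and let $G_I$ and $H_I$ be the $m \times d_I$ matrices
formed by placing side by side those of the leaves below $I$. Define
\begin{equation}
Y_I = H_I^\T M \, G_I / d_I, \qquad K_I = Y_I^\T \, Y_I .
\end{equation}
The algorithm has three steps.
\begin{enumerate}
\item At each leaf $I$, draw a vector $y_I^0$ with $d$ independent entries uniform
on $\{1, \dots, 40\}$, and compute $y_I = (K_I)^q \, y_I^0$.
\item For $g = 1, \dots, h$, process all nodes $I$ at height $g$ as follows. Extend
the vector of each child of $I$ to length $d_I$, by putting zeros in the positions
belonging to the other child. Multiply both extended vectors by $K_I$. Let $y_I$ be
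the product with the greater value of $\rho_{K_I}$.
\item Return $x = M G_I \, y_I$, where $I$ is the root.
\end{enumerate}

\begin{theorem}
\label{tournament_theorem}
Suppose that $r, L \ge 1$, and that $M$ is a nonzero positive semidefinite matrix
satisfying~(\ref{stable_rank}).

Then, the vector returned by the three steps above satisfies
$\rho_M(x) \ge \|M\|/2$ with probability at least $1 - e^{-L}$.
\end{theorem}

\begin{proof}
Scaling $M$ only scales the vectors, so we may assume that $\|M\| = 1$. Let
$B_I = M G_I/\sqrt{d_I}$, so that $K_I = B_I^\T H_I H_I^\T B_I/d_I$. Call a node $I$
\emph{good} if $(B_I,K_I)$ is faithful. For a leaf, require in addition that
$|v^\T y_I^0| \ge 1/(2\sqrt d)$, where $v$ is a leading unit eigenvector of $K_I$,
selected by a fixed rule.

We first bound the probability that a node at height $g$ is bad. Apply
Lemma~\ref{compression} with $t = 5 \cdot 2^g$ to $M$ and $G_I$. When its conclusions
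hold, $\|B_I\| \le 2$ and $\|B_I\|_F^2 \le 2r$, and we may apply it again to $B_I^\T$
and $H_I$. Hence $(B_I,K_I)$ is faithful except with probability at most
$2\exp(-5 \cdot 2^g)$. At a leaf, some entry of $v$ has size at least $1/\sqrt d$.
Given the other entries of $y_I^0$, at most one of the $40$ values of the
corresponding entry violates the additional requirement. Since
$2e^{-5} + 1/40 < 1/20$,
\begin{equation}
\label{bad}
\PP(I \text{ is bad}) \le 20^{-2^g}.
\end{equation}

Suppose that every path from a leaf to the root contains a bad node. The bad nodes
with no bad ancestor then divide the $2^h$ leaves into intervals. There are fewer
than $2^{2^h}$ such divisions. The nodes in any one division depend on disjoint sets
of random variables, so by~(\ref{bad}) they are all bad with probability at most
$20^{-2^h}$. Hence, except with probability at most $10^{-2^h} \le e^{-L}$, some path
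consists entirely of good nodes.

We claim that the node $I$ at height $g$ on such a path satisfies
\begin{equation}
\label{invariant}
\rho_{K_I}(y_I) \ge 1 - 15(g+1)\eps \ge 3/4 .
\end{equation}
At the leaf, $|v^\T y_I^0| \ge |y_I^0|/(80d)$. The eigenvectors of $K_I$ with
eigenvalues below $(1-\eps)\|K_I\|$ therefore account for a fraction at most
$(80d)^2 (1-\eps)^{2q} \le \eps$ of $|y_I|^2$. Moreover, $\|K_I\| \ge 1 - 2\eps$
by~(\ref{faithful}). Thus $\rho_{K_I}(y_I) \ge (1-\eps)^2 (1-2\eps) \ge 1 - 4\eps$.

Now suppose that~(\ref{invariant}) holds at $I$. Let $I'$ be the parent of $I$, and
let $\bar y$ be the extension of $y_I$ by zeros. Then
$B_{I'} \bar y = B_I y_I/\sqrt2$. By Lemma~\ref{lift}, the candidate $K_{I'}\bar y$
satisfies~(\ref{invariant}) at $I'$, and hence so does the winner $y_{I'}$. This
proves the claim. The first assertion of Lemma~\ref{lift}, applied at the root,
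completes the proof.
\end{proof}

\subsection{Approximation of rank $k$ and its costs}
\label{rank_k}

We now apply the tournament repeatedly, removing one direction at a time.

\begin{theorem}
\label{randomized_theorem}
Suppose that $\alpha \ge 6$, $0 < \delta \le 10^{-3}$, and $L = \ln(1/\delta)$.

Then, there is a randomized $(p,S)$-algorithm for the column order that
achieves~(\ref{certified}) with failure probability $\delta$, with
\begin{equation}
\label{costs}
p \le (k \ln m)^C, \qquad
S \le (k \ln m)^C \Bigl( m + L + \frac{mL}{\alpha^4} \Bigr).
\end{equation}
\end{theorem}

\begin{proof}
If $L > m^2$, we can store all of $A$; we assume that $L \le m^2$. Define
\[
\lambda = \sigma_{k+1}^2, \quad \beta = \alpha^2/8 \ge 4, \quad
r = k + m/\beta^2, \quad n_0 = \lceil 72\,k(k+1) \ln m \rceil .
\]
The number $\lambda$ appears only in the analysis. We run every tournament with fresh
randomness and with parameters $r$ and $L' = L + \ln(n_0+2)$. Each one is applied to
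a matrix $M = \Pi A A^\T \Pi$, where $\Pi$ is an orthogonal projector. All but $k$
eigenvalues of such a matrix are at most $\lambda$, so that
\begin{equation}
\label{frobenius}
\|M\|_F^2 \le k \|M\|^2 + m \lambda^2 .
\end{equation}
In particular, (\ref{stable_rank}) holds whenever $\|M\| \ge \beta\lambda$.

\emph{Collecting vectors.}
We keep a list of integer vectors, initially empty, and let $\Pi$ project onto the
orthogonal complement of their span. We repeat the following $n_0$ times. Run the
tournament on $M = \Pi A A^\T \Pi$. If the result is nonzero, scale it so that its
largest entry has size $m^2$, round it to an integer vector $\tilde x$, and append
$\tilde x$ to the list. The norm of $M$ never increases in this process.

Consider a step at which $\|M\| \ge \beta\lambda$ and the tournament succeeds. The
relative rounding error is at most $m^{-3/2}$, so that
$\rho_M(\Pi\tilde x) \ge \rho_M(\tilde x) \ge \|M\|/3$. The trace of $M$ therefore
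drops by at least $\|M\|/3$. By interlacing, the sum of all but the $k$ greatest
eigenvalues drops by at most $\lambda \le \|M\|/4$. Hence the sum $s$ of the $k$
greatest eigenvalues drops by at least $\|M\|/12 \ge s/(12k)$. After $n_0$ such steps,
(\ref{range}) would give $s \le m^6 e^{-n_0/(12k)} \le m^{-6k} \le \lambda$. Thus,
except with probability at most $n_0 e^{-L'}$, we finish with
$\|\Pi A\|^2 \le \beta\lambda$.

\emph{Forming $P$.}
Let the columns of $V$ be the vectors in the list. One pass computes $V^\T AA^\T V$.
This determines the leading $k$-dimensional left singular subspace of $(\Id - \Pi)A$
(or its whole range, if that is smaller). Projecting $A$ onto this subspace incurs an
error of at most $\|\Pi A\| + \sigma_{k+1}$. We round an orthonormal basis of the
subspace to $Ck \log m$ binary places, and let $P$ project onto the span of the
rounded vectors. By~(\ref{range}), rounding adds at most $\sigma_{k+1}$ to the error.
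Hence
\begin{equation}
\label{residual}
\|A - PA\|^2 \le (\sqrt\beta + 2)^2 \lambda \le 4\beta\lambda .
\end{equation}

\emph{Forming $\eta$.}
Now let $\Pi = \Id - P$, so that $\|M\| = \|A - PA\|^2 > 0$, and let $x$ be the result
of one more tournament. We also estimate $\|M\|_F$ by the method of~\cite{ams}. For
independent vectors $\xi$ and $\zeta$ of random signs, $(\xi^\T M \zeta)^2$ has mean
$\|M\|_F^2$ and second moment at most $9\|M\|_F^4$. A median of means of $O(L')$
samples therefore gives a number $\phi$ with $\|M\|_F \le \phi \le 2\|M\|_F$, except
with probability at most $e^{-L'}$. Define
\begin{equation}
\label{eta}
\eta^2 = \max\bigl( 2\rho_M(x), \; \phi/\sqrt r \bigr).
\end{equation}
If~(\ref{stable_rank}) holds, then the first number in~(\ref{eta}) is at least
$\|M\|$, except with probability at most $e^{-L'}$. Otherwise the second number is at
least $\|M\|$. On the other hand, (\ref{frobenius}) and~(\ref{residual}) give
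$\|M\|_F^2 \le 16 r \beta^2 \lambda^2$, so that both numbers are at most
$8\beta\lambda = \alpha^2\lambda$. Thus~(\ref{certified}) holds except with total
probability at most $(n_0+2) e^{-L'} = \delta$.

\emph{Costs.}
The matrices $M$, $Y_I$, and $K_I$ are never stored. We have
\[
d_I \, Y_I \, y = \sum_a (H_I^\T \Pi a) \, (a^\T \Pi G_I y),
\]
where $a$ runs over the columns of $A$, and similarly for $Y_I^\T$. With a buffer for
one column, a single pass therefore applies $Y_I$ or $Y_I^\T$ at all nodes of a given
height. A tournament takes $O(q+h) = O(\log^2 m)$ passes, and stores
$O(m + 2^h d) = O(m + rL' \log^2 m)$ numbers besides the list. The samples for $\phi$
and the value $\rho_M(x)$ take one more pass.

All these computations can be exact. By Cramer's rule, an integer multiple of $\Pi$
has integer entries of $O(n_0 \log m)$ bits. We use this multiple in the tournament
and omit the divisions by $d_I$, which changes none of its decisions. Its numbers are
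then integers, and each pass lengthens them by $O(n_0 \log m)$ bits. This
proves~(\ref{costs}).
\end{proof}

\begin{remark}
Our model does not charge for storing the random matrices. An argument of
Newman~\cite{newman} shows that this is immaterial, provided that the algorithm need
not be explicit. There are at most $\exp(Cm^2 \ln m)$ admissible inputs. By the
Chernoff bound, there is a list of $Cm^2 \ln(m)/\delta$ outcomes of the random choices,
of which a fraction at most $2\delta$ fail on any one input. An index into this list
occupies $O(L + \log m)$ bits.
\end{remark}

\subsection{Deterministic algorithms}
\label{deterministic}

For very small $\delta$, it is cheaper not to randomize. Divide $A$ into $J$ horizontal
panels $A_1, \dots, A_J$ of at most $\lceil m/J \rceil$ rows each. The \emph{panel
order} lists the panels one after another, each of them by columns. The first
assertion of the following theorem is a direct consequence of~\cite{glpw}.

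\begin{theorem}
\label{deterministic_theorem}
Suppose that $6 \le \alpha \le \sqrt m$.

Then, a deterministic algorithm for the column order achieves~(\ref{certified}) with
$p = 1$ and $S \le C (mk + m^2/\alpha^2) \, k \ln m$. A deterministic algorithm for the
panel order with $J = \lfloor \alpha^2/16 \rfloor$ achieves~(\ref{certified}) with
$p = 3$ and $S \le C (mk + m^2/\alpha^4) \, k \ln m$.
\end{theorem}

\begin{proof}
We first use real arithmetic, and obtain $\eta \le \frac34 \alpha \sigma_{k+1}$. For
the column order, this follows from~(\ref{fd_certificate}) with $Y = A$ and
$l = k + \lceil 4m/\alpha^2 \rceil$. For the panel order, we make three passes.
\begin{enumerate}
\item For each panel in turn, accumulate $A_j A_j^\T$, which has $O(m^2/\alpha^4)$
entries. Keep only $k$ leading eigenvectors (all of them, if there are fewer), as the
columns of a matrix $Q_j$. Accumulate $\eta_1^2 = \sum_j \sigma_{k+1}(A_j)^2$. If $Q$
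is the block diagonal matrix with blocks $Q_j$, then
$\|A - QQ^\T A\| \le \eta_1 \le \sqrt J \, \sigma_{k+1}$.
\item The matrix $Y = A^\T Q$ has at most $Jk$ columns, and reading a panel produces at
most $k$ of them. Apply~(\ref{fd_certificate}) to $Y$ with $l = 2k$. This gives a
projector $P'$ and a number $\eta_2$ with
$\|Y - P'Y\| \le \eta_2 \le \sqrt{J+1} \, \sigma_{k+1}$.
\item Apply $A$ to a basis of the range of $P'$, and let $P$ project onto the span of
the resulting vectors.
\end{enumerate}
Since $(\Id - P)AP' = 0$, we have
\[
\|A - PA\| \le \|A(\Id - P')\| \le \eta_1 + \eta_2
\le 3\sqrt J \, \sigma_{k+1} \le \tfrac34 \alpha \, \sigma_{k+1},
\]
and we take $\eta = \eta_1 + \eta_2$.

To bound the number of bits, round each stored quantity to $Ck \log m$ binary places
when it is formed, and perform the third pass exactly. Each rounding changes $BB^\T$,
$QQ^\T$, $Y$, a projector, or a running sum by at most $m^{-C'k}$, where $C'$ is as
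large as we please. There are polynomially many roundings. They enter the inequalities
above additively, as they do~(\ref{fd_bound}), which is obtained by summing over the
steps of the sketch. All the bounds on norms therefore hold to within
$m^{-3k}/2 \le \sigma_{k+1}/2$. Adding $m^{-3k}/2$ to $\eta$ gives~(\ref{certified}),
since $\frac34\alpha + 1 \le \alpha$.
\end{proof}

\subsection{Comparison with the lower bounds}
\label{summary}

The following corollary collects the claims made in the introduction.

\begin{corollary}
Suppose that $k$ is fixed and that the inputs are admissible.

Then, for $6 \le \alpha \le m^{1/4}$ and $0 \le \delta \le 10^{-3}$, Table~1 gives the
least value of $pS$ to within a factor $(\ln m)^{O(1)}$. Moreover, among algorithms
with $pS = m^{1+o(1)}$:
\begin{enumerate}
\item for fixed $i \ge 1$ and $\alpha = m^{1/(4i+2)}$, the least failure probability
for~(\ref{accurate}) in the column order is given by~(\ref{best_delta});
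\item the least $\alpha$ for which~(\ref{certified}) can be achieved deterministically
is $m^{1/2+o(1)}$ in the column order, and $m^{1/4+o(1)}$ in the most favorable order.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds in Table~1 are~(\ref{column_plain}), (\ref{column_certified}),
and~(\ref{order_bound}), together with $S \ge m$. Since $\alpha^4 \le m$, the term $L$
in~(\ref{costs}) is at most $mL/\alpha^4$. Hence Theorem~\ref{randomized_theorem} gives
the upper bound in the first row, and in the other rows whenever the minimum equals
$L$. Theorem~\ref{deterministic_theorem} covers the remaining cases.

For item~1, (\ref{column_plain}) gives $\min(L,m) \le \alpha^4 m^{o(1)}$. The right-hand
side is less than $m$, because $\alpha^4 = m^{2/(2i+1)} \le m^{2/3}$. Thus
$L \le \alpha^4 m^{o(1)}$, while Theorem~\ref{randomized_theorem} attains
$L = \alpha^4$. For item~2, combine~(\ref{column_certified}) and~(\ref{order_bound}) for
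$L = \infty$ with Theorem~\ref{deterministic_theorem} for $\alpha = m^{1/2}$ and
$\alpha = m^{1/4}$, respectively.
\end{proof}

\section{Appendix}
\label{appendix}

This appendix contains the two proofs omitted from Section~\ref{apparatus}.

\begin{proof}[Proof of Lemma~\ref{reversal}]
Let $z$ have distribution $\nu$, and let $b_a = \E(z_a \mid z_1, \dots, z_{a-1})$. The
chain rule and the first inequality in~(\ref{two_point}) give
\begin{equation}
\label{biases}
\sum_{a=1}^N \E \, b_a^2 \le 2 \, D(\nu \| \gamma).
\end{equation}

Given $z$, draw $w \in \{-1,1\}^N$ with independent entries, such that $w_a$ has mean
$(z_a - b_a)/2$, a number in $[-1,1]$. The conditional distribution of
$w_1, \dots, w_{a-1}$ depends only on $z_1, \dots, z_{a-1}$. Given $z_1, \dots, z_{a-1}$,
these entries of $w$ are therefore independent of $z_a$. Hence
\[
\E(w_a \mid z_1, \dots, z_{a-1}, w_1, \dots, w_{a-1}) = (b_a - b_a)/2 = 0
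\]
for every $a$, which shows that $w$ has distribution $\gamma$.

Given $z$, a noisy copy $w'$ of $z$ also has independent entries, with means $z_a/2$.
Its unconditional distribution is $\tilde\nu$. By data processing,
$D(\gamma \| \tilde\nu)$ is at most the relative entropy of $(z,w)$ with respect to
$(z,w')$. The second inequality in~(\ref{two_point}) and~(\ref{biases}) now yield
\[
D(\gamma \| \tilde\nu) \le \sum_{a=1}^N \E \, \frac{(b_a/2)^2}{1 - 1/4}
\le \frac23 \, D(\nu \| \gamma). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lift}]
Assume that $|y| = 1$, and let $x = By$. By~(\ref{faithful}),
$|x|^2 \ge \theta - \eps \ge 2/3$. Since $|B^\T x| \ge y^\T B^\T x = |x|^2$, we have
$|B^\T x|^2 \ge (\theta - \eps)|x|^2$. Using~(\ref{faithful}) again,
\begin{equation}
\label{in_full_space}
|Mx|^2 \ge (\theta - 2\eps) \, |x|^2 .
\end{equation}
The first assertion follows, because $M \succeq M^2$ and $\theta - 2\eps \ge 1/2$.

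For the second assertion, let $\Gamma = B'^{\,\T} B'$ and
$a = \bar y^\T \Gamma \bar y = |x|^2/2 \ge 1/3$. Combining~(\ref{in_full_space}) with the
faithfulness of $(B',K')$ yields
\[
|\Gamma \bar y|^2 = |B'^{\,\T} x|^2/2 \ge (\theta - 3\eps) \, a .
\]
Furthermore, $|\Gamma\bar y| \le 1 + \eps \le 3/2$ and $\|K' - \Gamma\| \le \eps$. The
moments $s_j = \bar y^\T (K')^j \bar y$ therefore satisfy
\[
s_1 \le a + \eps, \qquad
s_2 \ge |\Gamma\bar y|^2 - 2\eps |\Gamma\bar y| \ge (\theta - 3\eps)\,a - 3\eps > 0 .
\]
Since $K'$ is positive semidefinite, the Cauchy--Schwarz inequality gives
$s_2^2 \le s_1 s_3$. Consequently,
\[
\rho_{K'}(K'\bar y) = \frac{s_3}{s_2} \ge \frac{s_2}{s_1}
\ge \frac{\theta - 3\eps - 3\eps/a}{1 + \eps/a}
\ge \frac{\theta - 12\eps}{1 + 3\eps} \ge \theta - 15\eps . \qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{ams} N.~Alon, Y.~Matias, and M.~Szegedy, \emph{The space complexity of
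approximating the frequency moments}, J. Comput. System Sci., 58 (1999), pp.~137--147.

\bibitem{andoni-nguyen} A.~Andoni and H.~L. Nguyen, \emph{Eigenvalues of a matrix in
the streaming model}, in Proc. SODA, 2013, pp.~1729--1737.

\bibitem{bakshi-narayanan} A.~Bakshi and S.~Narayanan, \emph{Krylov methods are (nearly)
optimal for low-rank approximation}, arXiv:2304.03191, 2023.

\bibitem{bjks} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar, \emph{An
information statistics approach to data stream and communication complexity},
J. Comput. System Sci., 68 (2004), pp.~702--732.

\bibitem{borell} C.~Borell, \emph{Positivity improving operators and
hypercontractivity}, Math. Z., 180 (1982), pp.~225--234.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration
Inequalities}, Oxford University Press, 2013.

\bibitem{braverman} V.~Braverman, S.~R. Chestnut, R.~Krauthgamer, Y.~Li, D.~P. Woodruff,
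and L.~F. Yang, \emph{Matrix norms in data streams: faster, multi-pass and row-order},
arXiv:1609.05885, 2016.

\bibitem{cnw} M.~B. Cohen, J.~Nelson, and D.~P. Woodruff, \emph{Optimal approximate
matrix product in terms of stable rank}, in Proc. ICALP, 2016; arXiv:1507.02268.

\bibitem{cover-thomas} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information
Theory}, 2nd ed., Wiley, 2006.

\bibitem{glpw} M.~Ghashami, E.~Liberty, J.~M. Phillips, and D.~P. Woodruff,
\emph{Frequent directions: simple and deterministic matrix sketching}, SIAM J. Comput.,
45 (2016), pp.~1762--1792.

\bibitem{gu} M.~Gu, \emph{Subspace iteration randomization and singular value problems},
SIAM J. Sci. Comput., 37 (2015), pp.~A1139--A1173.

\bibitem{gu-eisenstat} M.~Gu and S.~C. Eisenstat, \emph{Efficient algorithms for
computing a strong rank-revealing QR factorization}, SIAM J. Sci. Comput., 17 (1996),
pp.~848--869.

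\bibitem{hmst} N.~Halko, P.-G. Martinsson, Y.~Shkolnisky, and M.~Tygert, \emph{An
algorithm for the principal component analysis of large data sets}, SIAM J. Sci.
Comput., 33 (2011), pp.~2580--2594.

\bibitem{hmt} N.~Halko, P.-G. Martinsson, and J.~A. Tropp, \emph{Finding structure with
randomness}, SIAM Rev., 53 (2011), pp.~217--288.

\bibitem{huang} Z.~Huang, X.~Lin, W.~Zhang, and Y.~Zhang, \emph{Communication-efficient
distributed covariance sketch, with application to distributed PCA}, J. Mach. Learn.
Res., 22 (2021), pp.~1--38.

\bibitem{kacham-woodruff} P.~Kacham and D.~P. Woodruff, \emph{Lower bounds on adaptive
sensing for matrix recovery}, arXiv:2311.17281, 2023.

\bibitem{kpw} A.~Kamath, E.~Price, and D.~P. Woodruff, \emph{A simple proof of a new set
disjointness with applications to data streams}, in Proc. CCC, 2021; arXiv:2105.11338.

\bibitem{li-woodruff} Y.~Li and D.~P. Woodruff, \emph{Tight bounds for sketching the
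operator norm, Schatten norms, and subspace embeddings}, in Proc. APPROX/RANDOM, 2016;
arXiv:2202.09797.

\bibitem{liu-qu} K.~Liu and B.~Qu, \emph{Information limits of low-rank approximation
certification}, arXiv:2610.03321, 2026.

\bibitem{marton} K.~Marton, \emph{A simple proof of the blowing-up lemma}, IEEE Trans.
Inform. Theory, 32 (1986), pp.~445--446.

\bibitem{newman} I.~Newman, \emph{Private vs.\ common random bits in communication
complexity}, Inform. Process. Lett., 39 (1991), pp.~67--71.

\bibitem{price-xun} E.~Price and Z.~Xun, \emph{Spectral guarantees for adversarial
streaming PCA}, arXiv:2408.10332, 2024.

\bibitem{rst} V.~Rokhlin, A.~Szlam, and M.~Tygert, \emph{A randomized algorithm for
principal component analysis}, SIAM J. Matrix Anal. Appl., 31 (2009), pp.~1100--1124;
arXiv:0809.2274.

\bibitem{rudelson-vershynin} M.~Rudelson and R.~Vershynin, \emph{Hanson--Wright
inequality and sub-gaussian concentration}, Electron. Commun. Probab., 18 (2013), no.~82.

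\bibitem{simchowitz} M.~Simchowitz, A.~El~Alaoui, and B.~Recht, \emph{Tight query
complexity lower bounds for PCA via finite sample deformed Wigner law}, in Proc. STOC,
2018.

\bibitem{tropp} J.~A. Tropp, \emph{User-friendly tail bounds for sums of random
matrices}, Found. Comput. Math., 12 (2012), pp.~389--434.

\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge
University Press, 2018.

\bibitem{woodruff} D.~P. Woodruff, \emph{Low rank approximation lower bounds in
row-update streams}, in Proc. NIPS, 2014.

\bibitem{zhang} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin,
\emph{Matrix-vector complexity of low-rank approximation}, arXiv:2609.35840, 2026.

\end{thebibliography}

\end{document}
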